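# Where Lipschitz-Regularized and CVaR-Penalized Gradient Flows Stop: A Convergence Criterion for Arbitrary Targets and a Finite-Sample Tail Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative particle algorithms transport samples along the Wasserstein gradient flow of the Lipschitz-regularized KL divergence. This loss is defined for every target, but on heavy-tailed data the algorithms have been observed to stop before the tail is learned, which motivated the addition of a Conditional Value-at-Risk (CVaR) penalty. We explain why and where they stop. With no assumption on the target, we prove that the unpenalized flow converges, classify its equilibria, and give a necessary and sufficient condition for the limit always to be the target: a *gap distance* must vanish on the support. When the condition fails, the CVaR-penalized flow also misses the target, for every choice of hyperparameters. For $N$ kernel-smoothed samples with tail index $\nu$ in $\mathbb R^d$, the unpenalized flow learns the data up to radius $N^{1/(d+\nu)}$ and puts negligible mass beyond it, up to logarithmic factors in the radius. It therefore misses the $N^{d/(d+\nu)-o(1)}$ most extreme observations. The same barrier holds for the particle algorithm with exact gradients on the raw samples, for any number of iterations. For $\nu>1$, a CVaR penalty at one extreme level needs polynomially many iterations to fill the tail, whereas a penalty on all levels recovers the radial tail in $O(\log N)$ iterations.

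## 1 Introduction

Generative models for extreme events must learn from the region where data are sparsest. One approach uses the Lipschitz-regularized KL divergence [4, 5] between a generated law $Q$ and a target $P$,

$$D(Q)=D^L_{\mathrm{KL}}(Q\|P)=\inf_{\gamma}\big\{\mathrm{KL}(\gamma\|P)+L\,\mathcal W_1(Q,\gamma)\big\}.\tag{1.1}$$

When $Q$ has a first moment, this loss is finite and has a variational derivative for every $P$ [3]. Its Wasserstein gradient flow is the basis of the Generative Particle Algorithm (GPA) [2]. Gamage et al. [1] observed that the velocity of GPA dies out before a heavy tail is captured, and attributed this to the scarcity of tail samples. Their algorithm, CVaR-GPA, descends

$$\mathcal F(Q)=D(Q)+\lambda\,\Delta(Q)^2,\tag{1.2}$$

where $\Delta(Q)$ is the discrepancy between the smoothed CVaR of the radius under $P$ and under $Q$.

The target is the unique minimizer of both losses, but this does not say where their flows go. We address three questions.

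- **(I)** For which targets does the flow reach the target, and where does it stop otherwise?
- **(II)** How far into a heavy tail does it get from $N$ samples?
- **(III)** How much of the remaining tail can a CVaR penalty recover?

The answer to (I) is given by the *gap distance*

$$d_P(x,y)=\lim_{\varepsilon\downarrow0}\ \sup\Big\{\psi(x)-\psi(y):\ \psi\in C^1,\ |\nabla\psi|\le1,\ \int|\nabla\psi|\,dP\le\varepsilon\Big\}.\tag{1.3}$$

It vanishes on the support of a positive density on a connected manifold, and it equals the Euclidean distance for an empirical measure. Theorem 2.6 shows that, for every $P$, every flow of $D$ converges to a measure $e^uP$ with $|u(x)-u(y)|\le L\,d_P(x,y)$. All such measures with a first moment are stationary. Hence **the flow reaches its target from every initial law if and only if $d_P$ vanishes on the support of $P$**. This condition remains necessary for $\mathcal F$. For an empirical target, the flow of $D$ ends at the minimizer $\gamma$ in (1.1) associated with its initial law (Corollary 2.7).

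For (II), suppose the density is comparable to $(1+|x|)^{-d-\nu}$, so that the sample extends to radius about $N^{1/\nu}$. After the sample is smoothed at any fixed bandwidth, **the flow stalls at radius $N^{1/(d+\nu)}$**. Theorem 3.5 proves upper and lower bounds that match up to logarithms. Theorem 3.6 proves the barrier for the particle algorithm on the unsmoothed sample. Beyond this radius, a particle can double its distance from the origin only if a penalty supplies the displacement, up to a logarithmic factor.

For (III), a CVaR penalty on the $k$ outermost particles needs polynomial depth to fill the tail when $\nu>1$. It also carries no further particle across the barrier while $k$ particles remain far out (Corollary 3.7). Penalizing all levels recovers the radial tail in logarithmic depth (Proposition 3.8).

The closest earlier works are [1, 2, 3]. They establish the divergence property, the first variation, and a dissipation identity for smooth solutions, and they do not identify the long-time limit for general targets. Convergence results for Langevin dynamics with heavy tails [14] require a target density and a functional inequality. For other sample-based losses, convergence is known for certain kernel discrepancies [15], and stable spurious equilibria are known for the sliced Wasserstein loss [16]. Matching the whole law of a scalar observable, as in Proposition 3.8, is the idea of [17], and a radial post-training correction is studied in [18]. That proposition is elementary and is included for comparison.

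Several ideas in the proofs come from elsewhere. The approximation in (1.3) is the one underlying the tangential calculus of Lipschitz functions with respect to a measure [9, 10]. Lemma 2.3 combines the use of Kantorovich potentials to bound relaxed gradients [8] with Lasry–Lions regularization [11]. Proposition 2.5 has the form of the energy inequality for a rate-independent system [19]. Appendix A uses a Moreau envelope as a Lyapunov function, as in [12], and the finiteness of the set of critical values, as in [13].

Section 2 treats arbitrary targets, Section 3 treats finite samples, and Section 4 concludes. Appendix A proves the geometric lemma behind the barrier.

## 2 Lipschitz-regularized flows with an arbitrary target

Let $P$ be any Borel probability measure on $\mathbb R^d$, with support $S$. Let $\mathcal P_1$ denote the laws with a finite first moment. On $\mathcal P_1$, the loss $D$ is finite (take $\gamma$ to be $P$ conditioned on a ball) and $L$-Lipschitz in $\mathcal W_1$.

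**Conditional Value-at-Risk.** For $\alpha\in(0,1)$ and $h>0$, set $r_h(t)=h\log(1+e^{t/h})$ and, following [1],

$$C(Q)=\min_{q\in\mathbb R}\Big\{q+\frac1{1-\alpha}\int r_h(|x|-q)\,dQ\Big\},\qquad \Delta(Q)=C(P)-C(Q).$$

Since $r_h$ is $1$-Lipschitz, $C$ is $(1-\alpha)^{-1}$-Lipschitz in $\mathcal W_1$. We assume $P\in\mathcal P_1$ only when $\lambda>0$.

**The flow.** The variational derivative of $D$ need not be differentiable on the support of $Q$. We therefore use the standard variational definition of a gradient flow [6, 7].

**Definition 2.1.** Given $Q_0\in\mathcal P_1$ and $\tau>0$, let $Q_0^\tau=Q_0$ and

$$Q^\tau_{n+1}\in\operatorname*{argmin}_{Q\in\mathcal P_1}\Big\{\mathcal F(Q)+\frac1{2\tau}\mathcal W_2^2(Q,Q_n^\tau)\Big\},$$

where $\mathcal W_2$ may be infinite. A *flow* $(Q_t)_{t\ge0}$ is a limit of $Q^\tau_{\lfloor t/\tau\rfloor}$ in $\mathcal W_1$, locally uniformly in $t$, along a sequence $\tau\to0$.

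Flows exist from every $Q_0$. Closed $\mathcal W_2$-balls centered in $\mathcal P_1$ are weakly closed and have uniformly integrable first moments, so they are $\mathcal W_1$-compact and the minimizers exist. With $\mathcal K_n=\mathcal W_2^2(Q_n^\tau,Q_{n+1}^\tau)/\tau^2$, minimality gives

$$\tfrac\tau2\mathcal K_n\le\mathcal F(Q_n^\tau)-\mathcal F(Q_{n+1}^\tau).\tag{2.1}$$

Hence $\mathcal W_2^2(Q_m^\tau,Q_n^\tau)\le2|m-n|\tau\mathcal F(Q_0)$, and the Arzelà–Ascoli argument applies. We do not claim uniqueness. Our results hold for every flow.

**Lemma 2.2 (Optimality conditions).** *Let $Q\in\mathcal P_1$ and let $c:\mathbb R^d\to[0,\infty)$ be $L$-Lipschitz. Among random pairs $(z,y)$ with $z\sim Q$, the functional $\mathrm{KL}(\operatorname{law}(y)\|P)+\mathbb E\,c(z-y)$ has a minimizer. The law of $y$ is the same for all minimizers and equals $e^\phi P$, with $\phi$ an $L$-Lipschitz function on $S$. For every minimizer, almost surely,*

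$$\phi(y)+c(z-y)=\min_{y'\in S}\{\phi(y')+c(z-y')\}.\tag{2.2}$$

*Proof.* Entropy sublevel sets are weakly compact and the functional is lower semicontinuous, so a minimizer $\pi$ exists. The law $fP$ of $y$ is unique by strict convexity.

Fix an event $E$ and a bounded Borel set $A$ with $P(A)>0$. On $E$, with probability $\varepsilon$, resample $y$ from $P(\cdot\,|A)$. Since $t\log t$ is convex, monotone convergence allows differentiation at $\varepsilon=0+$, and minimality gives

$$\int_E[\log f(y)+c(z-y)]\,d\pi\le\int_E\int[\log f(y')+c(z-y')]\,P(dy'|A)\,d\pi.$$

The left side is finite, so $\log f$ is locally $P$-integrable. As $E$ and $A$ are arbitrary, the inequality between the integrands holds $\pi\otimes P$-almost everywhere. Since $f>0$ almost everywhere, it follows that $|\log f(y)-\log f(y')|\le L|y-y'|$ for $P\otimes P$-almost every pair. Thus $\log f$ has an $L$-Lipschitz version $\phi$, and (2.2) follows by continuity. ∎

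For $c=L|\cdot|$, write $\gamma_Q=e^{\phi_Q}P$ for the resulting law and call the minimizers *optimal plans* for $Q$. Extend $\phi_Q$ by $\phi_Q(x)=\inf_{y\in S}\{\phi_Q(y)+L|x-y|\}$. This is the optimal discriminator of [1, 2, 3]. For an optimal plan $(x,y)$,

$$\phi_Q(x)=\phi_Q(y)+L|x-y|\quad\text{a.s.},\qquad\text{and hence}\qquad D(Q)=\int\phi_Q\,dQ.\tag{2.3}$$

For an $L$-Lipschitz function $u$ with $Z=\int e^u\,dP<\infty$, put

$$P^u=e^uP/Z,\qquad \mathcal B_u(Q)=D(Q)-\int u\,dQ+\log Z.$$

The functional $\mathcal B_u$ is $2L$-Lipschitz in $\mathcal W_1$. The inequalities $L\mathcal W_1(Q,\gamma_Q)\ge\int u\,d(Q-\gamma_Q)$ and $D(Q)\le\mathrm{KL}(Q\|P)$ give

$$\mathrm{KL}(\gamma_Q\|P^u)\le\mathcal B_u(Q)\le\mathrm{KL}(Q\|P^u).\tag{2.4}$$

**Lemma 2.3 (One step of the flow).** *Let $\lambda=0$ and $Q=Q^\tau_{n+1}$. There is a coupling $(z,x,y)$ of $Q_n^\tau$, $Q$ and $\gamma_Q$ such that $(x,y)$ is an optimal plan for $Q$, and $x$ is obtained by moving $z$ toward $y$ by the distance $\min(L\tau,|z-y|)$. Moreover, there is an $L$-Lipschitz $\Psi\in C^1(\mathbb R^d)$ such that*

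$$\|Q-\gamma_Q\|_{\mathrm{TV}}\le\mathcal K_n/L^2,\qquad \sup_S|\Psi-\phi_Q|\le L^2\tau,\qquad\int|\nabla\Psi|^2\,d\gamma_Q\le16\,\mathcal K_n.$$

*Proof.* Let $H(w)=\min_{w'}\{|w'|^2/2\tau+L|w-w'|\}$ be the Huber function. It is $L$-Lipschitz, its gradient is $\tau^{-1}$-Lipschitz, and the minimum is attained only at $w'=\tau\nabla H(w)$.

Glue a $\mathcal W_2$-optimal coupling $(z,x)$ to an optimal plan $(x,y)$. The triple minimizes

$$\mathrm{KL}(\operatorname{law}(y)\|P)+\mathbb E\big[|z-x|^2/2\tau+L|x-y|\big]$$

subject to $z\sim Q_n^\tau$. Therefore $z-x=\tau\xi$, where $\xi=\nabla H(z-y)$, and $(z,y)$ is a minimizer in Lemma 2.2 for $c=H$. This proves the description of $x$. The total variation bound follows because $\mathbb E|\xi|^2=\mathcal K_n$ and $|\xi|=L$ on $\{x\ne y\}$.

Let $G$ be the full-measure set of pairs $(z,y)$, with $y\in S$, that satisfy (2.2) for $c=H$. Define

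$$\Psi_0(w)=\sup_{(z,y)\in G}\{\phi_Q(y)+H(z-y)-H(z-w)\}.$$

By (2.2), $\Psi_0\le\phi_Q$ on $S$, so $\Psi_0$ is finite and $L$-Lipschitz. Equality holds at the points $y$, which are dense in $S$, and hence on all of $S$. Also $\Psi_0+|\cdot|^2/2\tau$ is convex, and for $(z,y)\in G$,

$$\Psi_0(w)\ge\Psi_0(y)+\xi\cdot(w-y)-|w-y|^2/2\tau.$$

Set $\Psi(w)=\min_{w'}\{\Psi_0(w')+|w-w'|^2/\tau\}$. The objective is strongly convex, so $\Psi$ is $C^1$, with $\nabla\Psi(w)=2(w-w')/\tau$ at the minimizer $w'$. The function $\Psi$ is $L$-Lipschitz and lies within $L^2\tau/4$ of $\Psi_0$. For $w=y$,

$$|w'-y|^2/\tau\le\Psi_0(y)-\Psi_0(w')\le|\xi||w'-y|+|w'-y|^2/2\tau.$$

Thus $|\nabla\Psi(y)|\le4|\xi|$, which gives the last bound. ∎

Suppose $\phi_Q$ is differentiable at $x$, and either $x\neq y$ or $x$ is interior to $S$. Then (2.2) and (2.3) give $x=z-\tau\nabla\phi_Q(x)$. So Definition 2.1 is the implicit Euler formulation of the particle dynamics in [1, 2].

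### 2.1 The gap distance

Call $\psi$ *flat* if it is the pointwise limit of functions $\psi_k\in C^1$ with $|\nabla\psi_k|\le1$ and $\int|\nabla\psi_k|\,dP\to0$. By Arzelà–Ascoli, $d_P(x,y)$ is the supremum of $\psi(x)-\psi(y)$ over flat $\psi$. It is thus a pseudometric bounded by $|x-y|$.

**Lemma 2.4 (Properties of the gap distance).** *A function is flat if and only if it is $1$-Lipschitz for $d_P$. Moreover:*

1. *If $P$ is purely atomic, then $d_P(x,y)=|x-y|$.*
2. *Let $\Sigma$ be a connected $C^1$ submanifold, possibly an open set, whose volume measure is absolutely continuous with respect to $P$. Then $d_P=0$ on $\overline\Sigma\times\overline\Sigma$.*
3. *If $d=1$ and $p$ is the density of the absolutely continuous part of $P$, then $d_P(x,y)=\operatorname{Leb}\{t\in[x,y]:p(t)=0\}$ for $x<y$.*

*Proof.* Flat functions are closed under negation, addition of constants and, by a diagonal argument, pointwise limits. They are closed under maxima, using $k^{-1}\log(e^{k\psi_k}+e^{k\psi_k'})$, and hence under minima. By separability, $d_P(\cdot,y)$ is a countable supremum of flat functions, so it is flat. Any $\psi$ that is $1$-Lipschitz for $d_P$ equals $\inf_{y\in\mathbb Q^d}\{\psi(y)+d_P(\cdot,y)\}$, so it is flat too. The converse is immediate.

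(1) Fix a unit vector $e$. Choose a continuous $\chi_k:\mathbb R\to[0,1]$ that vanishes at $e\cdot a$ for the first $k$ atoms $a$, and equals $1$ outside a set of length $1/k$. The functions $\int_0^{e\cdot x}\chi_k$ show that $e\cdot x$ is flat.

(2) Along a subsequence, $\nabla\psi_k\to0$ almost everywhere for $P$, hence for the volume measure. So a flat function has zero weak gradient in every chart of $\Sigma$, and it is constant on $\Sigma$.

(3) In the same way, a flat function has derivative zero almost everywhere on $\{p>0\}$. This gives the upper bound. For the lower bound, remove a Lebesgue-null set from $\{p=0\}$ to obtain a set $E$ with $P(E)=0$. Approximate $\mathbf 1_E$ in $L^1_{\rm loc}(P+\operatorname{Leb})$ by continuous $[0,1]$-valued functions and integrate. ∎

The next estimate drives the rest of this section. Moving mass across a gap costs a fixed amount of loss per unit length, however slowly the mass is moved.

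**Proposition 2.5 (Cost of crossing gaps).** *Suppose $\ell:=2\sqrt{\lambda\mathcal F(Q_0)}/(1-\alpha)<L$, which is automatic when $\lambda=0$. For every flow, every flat $\psi$ and all $s\le t$,*

$$(L-\ell)\Big|\int\psi\,d(Q_t-Q_s)\Big|\le\mathcal F(Q_s)-\mathcal F(Q_t).\tag{2.5}$$

*Proof.* Fix $0<v<L-\ell$. Let $(x,y)$ be an optimal plan for $Q_n^\tau$, let $\gamma_n$ be the law of $y$, and let $m_n=\Pr(|x-y|>v\tau)$. Form a competitor $Q'$ by moving $x$ a distance $v\tau$ toward $y$ on this event.

This lowers $D$ by at least $Lv\tau m_n$. Since $\lambda\Delta(Q_n^\tau)^2\le\mathcal F(Q_0)$, it raises the penalty by at most $(\ell+O(\tau))v\tau m_n$, uniformly in $n$. Also $\mathcal W_2^2(Q',Q_n^\tau)\le v^2\tau^2m_n$. For small $\tau$, the minimality of $Q_{n+1}^\tau$ therefore improves (2.1) to

$$\mathcal F(Q_n^\tau)-\mathcal F(Q_{n+1}^\tau)\ge\tfrac\tau2\big(\mathcal K_n+v^2m_n\big).\tag{2.6}$$

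Let $\chi$ be smooth, with $|\nabla\chi|\le1$ and Hessian bounded by $c_\chi$. Splitting according to the same event gives

$$\int|\nabla\chi|^2\,dQ_n^\tau\le m_n+\int|\nabla\chi|\,d\gamma_n+c_\chi v\tau.$$

Taylor's formula along a $\mathcal W_2$-optimal coupling and Young's inequality give

$$v\Big|\int\chi\,d(Q_{n+1}^\tau-Q_n^\tau)\Big|\le\frac\tau2\Big(\mathcal K_n+v^2\int|\nabla\chi|^2\,dQ_n^\tau\Big)+\frac{vc_\chi}2\tau^2\mathcal K_n.$$

Since $\mathrm{KL}(\gamma_n\|P)\le\mathcal F(Q_0)$, the entropy inequality yields, for every $a>0$,

$$\int|\nabla\chi|\,d\gamma_n\le\omega:=\frac1a\Big(\mathcal F(Q_0)+e^a\int|\nabla\chi|\,dP\Big).$$

Combine these bounds with (2.6), sum over $n$, and let $\tau\to0$. Since $\sum_n\tau^2\mathcal K_n\le2\tau\mathcal F(Q_0)$, we obtain

$$v\Big|\int\chi\,d(Q_t-Q_s)\Big|\le\mathcal F(Q_s)-\mathcal F(Q_t)+\tfrac12v^2(t-s)\,\omega.$$

After mollification, the approximants of a flat $\psi$ have bounded Hessians. Apply the last inequality to them and pass to the limit, using $Q_s,Q_t\in\mathcal P_1$. Finally let $a\to\infty$ and $v\uparrow L-\ell$. ∎

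### 2.2 The convergence criterion

Let $\mathcal E$ be the set of measures $P^u$ for which $|u(x)-u(y)|\le L\,d_P(x,y)$ and $\int e^u\,dP<\infty$.

**Theorem 2.6 (Limits of the flow).** *Let $P$ be any probability measure on $\mathbb R^d$. For $\lambda=0$ the following hold.*

1. *Every flow converges weakly, as $t\to\infty$, to some $Q_\infty\in\mathcal E$.*
2. *For every $P^u\in\mathcal E$, the function $t\mapsto\mathcal B_u(Q_t)$ is nonincreasing, and for all $t$*
$$\mathrm{KL}(Q_\infty\|P^u)\le\mathcal B_u(Q_t)\le\mathrm{KL}(Q_0\|P^u).\tag{2.7}$$
*If $Q_0\in\mathcal E$, the flow is constant.*
3. *All flows, from all initial laws in $\mathcal P_1$, converge to $P$ if and only if $d_P=0$ on $S\times S$.*

*The condition remains necessary with the CVaR penalty:*

4. *Suppose $P\in\mathcal P_1$ and $d_P\not\equiv0$ on $S\times S$. For all $L,\lambda,\alpha,h$ there is a nonempty $\mathcal W_1$-open set of initial laws from which no flow of $\mathcal F$ has $P$ as a weak limit point.*

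*Proof.* (1) We have $\mathrm{KL}(\gamma_{Q_t}\|P)+L\mathcal W_1(Q_t,\gamma_{Q_t})\le D(Q_0)$, so $(Q_t)$ is tight. Suppose $Q_{t_k}\to Q^*$ weakly, with $t_k\to\infty$. Since $D(Q_t)$ is nonincreasing and nonnegative,

$$\varepsilon_k:=D(Q_{t_k})-D(Q_{t_k+1})+1/k\longrightarrow0.$$

Choose $\tau=\tau_k\to0$ from the sequence defining the flow, so small that two conditions hold. First, $\mathcal W_1(Q^\tau_{\lfloor t_k/\tau\rfloor},Q_{t_k})\le1/k$. Second, the steps between times $t_k$ and $t_k+1$ satisfy $\sum\tau\mathcal K_n\le2\varepsilon_k$, which is possible by (2.1).

One of these steps has $\mathcal K_n\le4\varepsilon_k$. Its endpoint $Q^k=Q_{n+1}^\tau$ satisfies $\mathcal W_1(Q^k,Q_{t_k})\le1/k+2\sqrt{\varepsilon_k}$, by Cauchy–Schwarz. By Lemma 2.3, $\gamma_{Q^k}\to Q^*$ weakly. Let $\Psi^k$ be the functions given by that lemma.

At a fixed point of $S$, the values of $\phi_{Q^k}$ are bounded above because $\int e^{\phi_{Q^k}}dP=1$. They are bounded below because $(\gamma_{Q^k})$ is tight. Along a subsequence, therefore, $\Psi^k\to u$ locally uniformly, and $Q^*=e^uP$.

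The densities $e^{\phi_{Q^k}}$ are uniformly bounded below on each ball, so $\nabla\Psi^k\to0$ in $L^2_{\rm loc}(P)$. Since $|\nabla\Psi^k|\le L$, the convergence also holds in $L^1(P)$. Thus $u/L$ is flat, and $Q^*\in\mathcal E$.

Now let $e^uP$ and $e^{u'}P$ be two limit points. The truncation $\psi$ of $(u-u')/2L$ at $\pm1$ is flat by Lemma 2.4. By (2.5), $\int\psi\,dQ_t$ converges, so

$$\int\psi\,(e^u-e^{u'})\,dP=0.$$

The integrand is positive wherever $u\ne u'$. Hence the two limit points coincide.

(2) Monotonicity is (2.5) with $\psi=u/L$, and the second inequality in (2.7) then follows from (2.4). For the first, use the sequence $Q^k$ above:

$$\mathrm{KL}(Q_\infty\|P^u)\le\liminf_k\mathrm{KL}(\gamma_{Q^k}\|P^u)\le\liminf_k\mathcal B_u(Q^k)=\lim_k\mathcal B_u(Q_{t_k}).$$

If $Q_0=P^u$, then (2.4) gives $\gamma_{Q_t}=Q_0$ for all $t$. So $D(Q_t)=D(Q_0)+L\mathcal W_1(Q_t,Q_0)$, which forces $Q_t=Q_0$.

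(3) If $d_P=0$ on $S\times S$, then $\mathcal E=\{P\}$. Otherwise there is a bounded flat $\psi$ that is not constant on $S$, and $\mu=P^{L\psi}$ belongs to $\mathcal E\setminus\{P\}$. Let $Q_0$ be $\mu$ conditioned on a ball so large that $\mathrm{KL}(Q_0\|\mu)<\mathrm{KL}(P\|\mu)$. By (2.7), $Q_\infty\ne P$.

(4) With the same $\psi$, let $\mu_\varepsilon=P^{\varepsilon\psi}$. Then $\mathrm{KL}(\mu_\varepsilon\|P)=O(\varepsilon^2)$ and $\mathcal W_1(\mu_\varepsilon,P)=O(\varepsilon)$, so $\mathcal F(\mu_\varepsilon)=O(\varepsilon^2)$. On the other hand,

$$\int\psi\,d(\mu_\varepsilon-P)=\varepsilon\operatorname{Var}_P(\psi)+O(\varepsilon^2).$$

For small $\varepsilon>0$, the law $Q_0=\mu_\varepsilon$ therefore satisfies the two open conditions $\ell<L/2$ and $\int\psi\,d(Q_0-P)>2\mathcal F(Q_0)/L$. Under these conditions, (2.5) bounds $\int\psi\,d(Q_t-P)$ below by a positive constant for all $t$. ∎

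By Lemma 2.4(2), the unpenalized flow reaches every target with an almost everywhere positive density on a connected manifold. No moment, smoothness or functional inequality is needed. Connectedness of the support is not sufficient: by Lemma 2.4(3), a smooth density on $\mathbb R$ that vanishes exactly on a Cantor set of positive measure has spurious equilibria.

For empirical targets, the limit can be computed.

**Corollary 2.7 (Atomic targets).** *If $P$ is purely atomic and $\lambda=0$, then $Q_\infty=\gamma_{Q_0}$. If, in addition, $Q_0$ is supported in $B(0,R)$ and $P(B(0,R))>0$, then*

$$Q_\infty(dy)\le\frac{e^{3LR}}{P(B(0,R))}\,e^{-L|y|}\,P(dy).$$

*Proof.* By Lemma 2.4(1), we may take $u=\phi_{Q_0}$ in (2.7), and $\mathcal B_u(Q_0)=0$ by (2.3). This proves the first claim. For $x\in B(0,R)$, the normalization $\int e^u\,dP=1$ gives $e^{u(x)}\le e^{2LR}/P(B(0,R))$. By (2.3), each atom $y$ satisfies $u(y)=u(x)-L|x-y|$ for some such $x$. ∎

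Thus the continuous-time flow on raw samples, started from a compactly supported law, produces exponentially light tails uniformly in the sample size.

## 3 Generative particle algorithms in the under-sampled tail

Smoothing the data or using a positive step size may bridge small gaps. We now show that neither carries mass past the radius at which the gaps become large.

**Assumption 3.1.** The samples $X_1,\dots,X_N$ are independent, with a law $P$ whose density is bounded above and below by positive multiples of $(1+|x|)^{-d-\nu}$, where $\nu>0$.

This covers nondegenerate multivariate Student-$t$ laws. Write

$$R_N=N^{1/(d+\nu)},\qquad\rho(x)=\min_j|x-X_j|.$$

Parameters are fixed as $N\to\infty$ unless stated otherwise. "With high probability" means with probability tending to one over the sample.

Most of the mass moves toward samples that are almost nearest to it. We isolate this property, allowing the chosen sample to change arbitrarily from step to step.

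**Definition 3.2 (Pursuits).** Fix $\eta\in(0,1)$ and $s>0$. A vector $e$ with $|e|\le1$ is a *near direction* at $x$ if $y-x=|y-x|\,e$ for some $y$ with

$$\rho(y)\le\eta s,\qquad |x-y|\le\rho(x)+\eta s.$$

An *$(\eta,s)$-pursuit* is a finite sequence $x_{i+1}=x_i+t_i\zeta_i+\xi_i$, where $0\le t_i\le\eta s$ and $\zeta_i$ lies within distance $\eta$ of the convex hull of the near directions at $x_i$. The vectors $\xi_i$ are arbitrary, and $\sum_i|\xi_i|$ is called the *push*.

**Lemma 3.3 (Pursuit lemma).** *Let $m\ge2$ be an integer, $\eta=10^{-7}m^{-4(d+1)}$ and $r\ge10s/\eta$. Suppose that, whenever $r\le|x|\le2r$, we have $\rho\le s$ on $B(x,s)$ and $B(x,4s)$ contains at most $m$ samples. Then every $(\eta,s)$-pursuit from $\{|x|\le r\}$ to $\{|x|\ge2r\}$ has push at least $\eta^2r/20$.*

This lemma is deterministic. Its proof is in Appendix A.

**Lemma 3.4.** *Under Assumption 3.1 there is $\kappa=\kappa(d,\nu)\ge2$ with the following property. Put $\Lambda=(\log N)^\kappa$, and let $r=r_N$ satisfy*

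$$\Lambda R_N\le r\le N^{1/\nu}/\Lambda.\tag{3.1}$$

*Then there are $\eta\ge1/\Lambda$ and $s$, with $\eta s\ge(\log N)^2$, such that with high probability every $(\eta,s)$-pursuit from $\{|x|\le r\}$ to $\{|x|\ge2r\}$ has push at least $r/\Lambda$.*

*Proof.* Let $s=C_0(r^{d+\nu}\log N/N)^{1/d}$, with $C_0\ge1$. By (3.1), $s\ge\Lambda$ and $r/s\ge C_0^{-1}(\Lambda^\nu/\log N)^{1/d}$. In particular, $s=o(r)$ for large $\kappa$.

Tile $\mathbb R^d$ by cubes of diameter $s$. At most $O(N)$ of them meet $\{r/2\le|x|\le3r\}$, and the expected number of samples in each of these is comparable to $C_0^d\log N$. For large $C_0$, Chernoff's bound shows that with high probability each contains at least one and at most $O(\log N)$ samples.

The geometric hypotheses of Lemma 3.3 thus hold with $m\asymp\log N$, so that $\eta\asymp(\log N)^{-4(d+1)}$. For large $\kappa$, we have $r/s\ge10/\eta$, $\eta s\ge(\log N)^2$ and $\eta^2/20\ge1/\Lambda$. ∎

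### 3.1 The stall radius of the flow

Fix $\delta>0$, and let $\widehat P^\delta$ be the average of the uniform laws on the balls $B_j=B(X_j,\delta)$.

**Theorem 3.5 (Stall radius).** *Let Assumption 3.1 hold, let $\lambda=0$, and fix a compactly supported $Q_0$ and a number $a>0$. With high probability, every flow from $Q_0$ with target $\widehat P^\delta$ satisfies:*

1. *$Q_\infty=c_N\widehat P^\delta$ on $B(0,R_N/\Lambda)$, for a constant $c_N=1+O(1/\log N)$;*
2. *$Q_\infty(|x|\ge2\Lambda R_N)\le N^{-a}$.*

The exponent $a$ is arbitrary, while the region in (2) contains $N^{d/(d+\nu)-o(1)}$ of the samples.

*Proof.* In this proof, the objects of Section 2 refer to the target $\widehat P^\delta$. Conditioning it on a fixed ball in (1.1) shows that $D_0:=D(Q_0)=O(1)$ with high probability.

(1) Tile space by cubes of diameter $\delta/2$. Each cube meeting $\Omega=B(0,R_N/\Lambda)$ has an expected sample count of at least $c\Lambda^{d+\nu}\gg\log N$. So with high probability the balls $B_j$ cover $\Omega$. By Lemma 2.4(2) and Theorem 2.6(1), $Q_\infty$ is a constant multiple of $\widehat P^\delta$ on $\Omega$.

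By Markov's inequality, $\widehat P^\delta(\Omega^c)\le N^{-c}$ with high probability, for some $c>0$. Taking $u=0$ in (2.7) gives $\mathrm{KL}(Q_\infty\|\widehat P^\delta)\le D_0$. Hence $Q_\infty(\Omega^c)\le(D_0+\log2)/(c\log N)$, which gives the estimate on $c_N$.

(2) Put $r=\Lambda R_N$, and let $T$ be a sufficiently large power of $N$, depending on $a$ and $d$. Take $\tau$ from the sequence defining the flow, sufficiently small depending on $N$. By (2.1), some step $n$ with $(n+1)\tau\le T$ has $\mathcal K_n\le3D_0/T$. Write $Q=Q_{n+1}^\tau$. We show that $Q$ has almost no mass beyond $2r$, and then that $Q_\infty$ is close to $Q$.

*Step 1: mass does not cross before time $T$.* Glue the couplings of Lemma 2.3 into a random path whose successive positions have laws $Q_0^\tau,\dots,Q_{n+1}^\tau$. Consider one step $(z,x,y)$, with discriminator $\phi$. Since $\int e^\phi\,d\widehat P^\delta=1$, we have $\phi(X_j)\le\log N+L\delta$ for all $j$. By (2.3),

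$$\phi(y)+L|x-y|=\phi(x)\le\log N+L\delta+L\rho(x).\tag{3.2}$$

If $\phi(y)\ge-2\log T$, then $|z-y|\le\rho(z)+O(\log N)$. Since also $\rho(y)\le\delta$, the step follows a near direction. Otherwise, count the whole step as push. This case has probability at most $T^{-2}$, because $y\sim e^\phi\widehat P^\delta$.

The expected total push is thus at most $L/T$. By Lemma 3.4 and Markov's inequality, $Q(|x|\ge2r)\le1/T$.

*Step 2: $Q$ is close to an equilibrium.* Let $A=(2a+1)\log N$, let $w=\max(\phi_Q,-A)$, and take $\Psi$ from Lemma 2.3. On $S\cap\{\Psi>-A\}$ we have $e^{\phi_Q}\ge e^{-A-1}$. Hence, for every $j$,

$$\frac1{|B_j|}\int_{B_j}|\nabla\max(\Psi,-A)|^2\,dx\le16Ne^{A+1}\mathcal K_n=O(N^{2a+2}/T).$$

Since $|\nabla\Psi|\le L$, Morrey's inequality in $W^{1,d+1}(B_j)$ bounds the oscillation of $\max(\Psi,-A)$ on $B_j$ by $O((N^{2a+2}/T)^{1/(d+1)})$. By the choice of $T$ and $\tau$, the oscillation of $w$ on each $B_j$ is at most $N^{-2a-2}$.

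Let $d'(x,y)$ be the infimum of the lengths of polygonal paths from $x$ to $y$, where a segment contained in one ball $B_j$ counts as zero. A path needs at most one such segment per ball, so $w(x)-w(y)\le Ld'(x,y)+N^{-2a-1}$. Consequently,

$$u(x):=\inf_y\{w(y)+Ld'(x,y)\}\qquad\text{satisfies}\qquad w-N^{-2a-1}\le u\le w.$$

The function $u$ is $L$-Lipschitz and constant on each $B_j$, so mollification shows that $u/L$ is flat. By (2.3),

$$\mathcal B_u(Q)=\int(\phi_Q-u)\,dQ+\log\int e^u\,d\widehat P^\delta\le N^{-2a-1}+e^{-A}=2N^{-2a-1}.$$

*Step 3: the limit is close to the same equilibrium.* For small $\tau$, continuity in $\mathcal W_1$ gives $\mathcal B_u(Q_{(n+1)\tau})\le3N^{-2a-1}$. By (2.4), (2.7) and Pinsker's inequality, both $\gamma_Q$ and $Q_\infty$ are within $O(N^{-a-1/2})$ of $(\widehat P^\delta)^u$ in total variation. Lemma 2.3 gives $\|Q-\gamma_Q\|_{\rm TV}=O(1/T)$. Together with Step 1, this proves (2). ∎

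### 3.2 The barrier for the particle algorithm

**The update scheme.** Now take the raw empirical measure $\widehat P$ as the target and, as in the experiments of [1], use $N$ particles. With a fixed step size $\Delta t$, they evolve by

$$Y^i_{n+1}=Y^i_n+\Delta t\,(L\zeta^i_n+b^i_n),\qquad\zeta_n^i=\sum_j\pi_{ij}\,e_{ij}.\tag{3.3}$$

Here $\pi_{ij}$ is the fraction of particle $i$ sent to $X_j$ by an optimal plan for the empirical law $\widehat Q_n$ of the particles. The vector $e_{ij}$ is the unit vector from $Y_n^i$ toward $X_j$, or any vector of norm at most one if the two points coincide. The term $b_n^i$ is the velocity contributed by a penalty.

Away from the samples, (2.3) shows that $L\zeta_n^i=-\nabla\phi_{\widehat Q_n}(Y_n^i)$ whenever this gradient exists. At a kink of the discriminator, the plan-weighted average is what differentiating (1.1) in the particle position gives. Thus (3.3) is the scheme of [1, 2] with the exact gradient in place of its neural approximation.

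**Theorem 3.6 (Tail barrier).** *Let Assumption 3.1 and (3.1) hold. With high probability, the following is true for all initial particles and all choices of $b_n^i$. If $|Y^i_{n_0}|\le r$ and $|Y^i_{n_1}|\ge2r$ for some $n_0<n_1$, then*

$$\Delta t\sum_{n_0\le n<n_1}|b_n^i|\,\mathbf 1_{\{|b_n^i|>1/N\}}\ \ge\ r/\Lambda.$$

*In particular, without a penalty, no particle that starts in $B(0,\Lambda R_N)$ ever leaves $B(0,2\Lambda R_N)$.*

*Proof.* The samples with $\phi_{\widehat Q_n}(X_j)<-2\log N$ have total $\gamma_{\widehat Q_n}$-mass at most $N^{-2}$. They therefore receive at most a fraction $1/N$ of any particle. By (3.2) with $\delta=0$, every other sample with $\pi_{ij}>0$ satisfies

$$|Y_n^i-X_j|\le\rho(Y_n^i)+3L^{-1}\log N.$$

So $\zeta_n^i$ lies within $2/N$ of the convex hull of the near directions.

If $|b_n^i|\le1/N$, absorb $b_n^i/L$ into the direction. Otherwise, count $\Delta t\,b_n^i$ as push. Since $L\Delta t\le\eta s$ and $1/N\ll\eta$, the trajectory is an $(\eta,s)$-pursuit, and Lemma 3.4 applies. ∎

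**CVaR-GPA.** Let $1-\alpha=k/N$ for a fixed integer $k\ge1$, and let $\lambda=\beta(1-\alpha)$ with $0<\beta\Delta t\le1/4$. The experiments of [1] use $k=3$ and $\beta\Delta t=0.1$. The penalty velocity in [1] is

$$b_n^i=2\beta\,\Delta(\widehat Q_n)\,w_n^i\,\frac{Y_n^i}{|Y_n^i|},\qquad w_n^i=\frac1{1+e^{(q_n-|Y_n^i|)/h}},\tag{3.4}$$

where $q_n$ is determined by $\sum_iw_n^i=k$, and $b_n^i=0$ at the origin.

**Corollary 3.7 (One CVaR level).** *Let Assumption 3.1 and (3.1) hold, and run (3.3)–(3.4) from particles in $B(0,r)$. With high probability:*

1. *for every $n$, at most $n\Lambda^2N^{1/\nu}/r$ particles have reached radius $2r$ by step $n$;*
2. *during any interval of steps throughout which at least $k$ particles have radius at least $3r$, no particle passes from $B(0,r)$ to radius $2r$.*

About $Nr^{-\nu}$ samples lie beyond radius $2r$. Take $r=\Lambda R_N$ and $\nu>1$. By (1), matching this number within a constant factor requires at least

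$$N^{\frac{d(\nu-1)}{\nu(d+\nu)}-o(1)}$$

iterations.

*Proof.* With high probability, $\max_j|X_j|\le\bar R:=N^{1/\nu}\log N$. We first show that $|\Delta(\widehat Q_n)|=O(\bar R)$, uniformly in $n$.

Let $M_n=\max_i|Y_n^i|$. The functional $C$ is monotone and translation equivariant in the radius, so $-M_n\le\Delta(\widehat Q_n)\le\bar R$. Since $r_h(t)\ge t^+$, the value $C(\widehat Q_n)$ is at least the mean of the $k$ largest radii, and hence at least $M_n/k$. Choosing $q=\bar R+h\log(N/k)$ in the definition of $C$ gives $C(\widehat P)\le2\bar R$ for large $N$.

Suppose $M_n\ge(2k+4)\bar R$. Then $\Delta(\widehat Q_n)\le0$, and the penalty moves each particle $Y$ radially inward by some $t\le M_n/2$. Put $v=L\Delta t$. If $|Y|\le M_n-v$, its new radius is at most $M_n$. Otherwise $|Y|\ge3\bar R$, which gives $\zeta\cdot Y/|Y|\le-1/2$, and also $|Y|-t\ge v$. Its new squared radius is then at most

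$$(|Y|-t)^2-v(|Y|-t)+v^2\le M_n^2.$$

So $M_{n+1}\le M_n$. If instead $M_n<(2k+4)\bar R$, then $M_{n+1}\le2(2k+4)\bar R$. Thus $M_n$ and $|\Delta(\widehat Q_n)|$ are $O(\bar R)$ for all $n$.

(1) Since $\sum_iw_n^i=k$, the push summed over all particles is $O(\bar R)$ per step. By Theorem 3.6, each particle that reaches radius $2r$ has used at least $r/\Lambda$ of it.

(2) Each of the $k$ outer particles has weight at least $1-e^{(q_n-3r)/h}$. A particle of radius less than $2r$ therefore has weight

$$w\le\min\big\{ke^{(q_n-3r)/h},\ e^{(2r-q_n)/h}\big\}\le\sqrt k\,e^{-r/2h}.$$

Its penalty velocity is less than $1/N$. Apply Theorem 3.6 up to the first time it would reach radius $2r$. ∎

**Penalizing all levels.** The unsmoothed CVaR at all levels determines the radial quantile function $\mathrm{VaR}_\alpha$. Consider the penalty $\beta\int_0^1(\mathrm{VaR}_\alpha^Q-\mathrm{VaR}_\alpha^{\widehat P})^2\,d\alpha$. Its velocity is

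$$b_n^i=2\beta\big(|X|_{(j)}-|Y_n^i|\big)\frac{Y_n^i}{|Y_n^i|},\tag{3.5}$$

where $j$ is the rank of $|Y_n^i|$ and $|X|_{(j)}$ is the $j$-th smallest sample radius. Ties are broken arbitrarily, and any unit direction may be used at the origin.

**Proposition 3.8 (All levels).** *Let Assumption 3.1 hold, let $0<\beta\Delta t\le1/4$, and start the particles in $B(0,N^{1/\nu})$. Run (3.3) with (3.5), allowing arbitrary $\zeta_n^i$ of norm at most one. There is a constant $C_1$ such that, whenever $r\to\infty$ and $r=o(N^{1/\nu})$,*

$$\sup_{n\ge C_1\log N}\Big|\frac{\widehat Q_n(|x|>r)}{P(|x|>r)}-1\Big|\longrightarrow0\quad\text{in probability}.$$

*Proof.* Let $E_n=\max_j\big||Y_n|_{(j)}-|X|_{(j)}\big|$. After one step, the radius of the particle of rank $j$ is within $(1-2\beta\Delta t)E_n+L\Delta t$ of $|X|_{(j)}$. Sorting does not increase the sup-distance to a sorted vector. Hence

$$E_n\le(1-2\beta\Delta t)^nE_0+L/2\beta.$$

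With high probability $E_0\le N^{1/\nu}\log N$, so $E_n\le E:=1+L/2\beta$ for all $n\ge C_1\log N$. Then $\widehat Q_n(|x|>r)$ lies between the two numbers $\widehat P(|x|>r\pm E)$. By Assumption 3.1, $P(|x|>r\pm E)/P(|x|>r)\to1$ and $NP(|x|>r)\to\infty$. Chebyshev's inequality completes the proof. ∎

## 4 Conclusion

The Lipschitz-regularized KL divergence is defined for every target, but its flow reaches the target from all initial laws exactly when the gap distance vanishes on the support (I). In a heavy-tailed sample, large gaps appear near radius $N^{1/(d+\nu)}$. The smoothed flow stalls there, and the unpenalized particle scheme cannot get further (II). This proves the sample-scarcity explanation proposed in [1] for exact gradients, and shows that the effect worsens with the dimension. Beyond the barrier, transport depends on the penalty. For $\nu>1$, one extreme level needs polynomial depth to recover the radial tail, while all levels together need only logarithmic depth (III).

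Some questions remain. We have not proved that a vanishing gap distance is sufficient for convergence when $\lambda>0$. The matching lower bound on the stall radius is proved for the smoothed flow, and not for the explicit particle scheme. The barrier concerns exact gradients, and a neural discriminator may behave differently. Proposition 3.8 holds for any $L$-Lipschitz discriminator, but it controls only the radial tail and does not address extremal dependence.

## References

[1] T. Gamage, H. Gu, Z. Zhang, Z. Chen, M. A. Katsoulakis, and L. Rey-Bellet. Fine-tuning generative models for extreme events via CVaR-penalized Wasserstein gradient flows. arXiv:2608.11544, 2026.

[2] H. Gu, P. Birmpa, Y. Pantazis, L. Rey-Bellet, and M. A. Katsoulakis. Lipschitz-regularized gradient flows and generative particle algorithms for high-dimensional scarce data. *SIAM J. Math. Data Sci.*, 6(4):1205–1235, 2024.

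[3] Z. Chen, H. Gu, M. A. Katsoulakis, L. Rey-Bellet, and W. Zhu. Robust generative learning with Lipschitz-regularized α-divergences allows minimal assumptions on target distributions. *Inf. Inference*, 14(4):iaaf028, 2025.

[4] P. Dupuis and Y. Mao. Formulation and properties of a divergence used to compare probability measures without absolute continuity. *ESAIM Control Optim. Calc. Var.*, 28:10, 2022.

[5] J. Birrell, P. Dupuis, M. A. Katsoulakis, Y. Pantazis, and L. Rey-Bellet. (f,Γ)-divergences: interpolating between f-divergences and integral probability metrics. *J. Mach. Learn. Res.*, 23(39):1–70, 2022.

[6] R. Jordan, D. Kinderlehrer, and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 29(1):1–17, 1998.

[7] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

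[8] L. Ambrosio, N. Gigli, and G. Savaré. Calculus and heat flow in metric measure spaces and applications to spaces with Ricci bounds from below. *Invent. Math.*, 195:289–391, 2014.

[9] G. Bouchitté, T. Champion, and C. Jimenez. Completion of the space of measures in the Kantorovich norm. *Riv. Mat. Univ. Parma*, 2005.

[10] A. Arroyo-Rabasa, A. Aussedat, and G. Bouchitté. The Monge–Kantorovich tangent bundle to a measure. arXiv:2609.29401, 2026.

[11] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55:257–266, 1986.

[12] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29(1):207–239, 2019.

[13] J. Bolte, T. Le, É. Moulines, and E. Pauwels. Inexact subgradient methods for semialgebraic functions. arXiv preprint, 2024.

[14] A. Mousavi-Hosseini, T. Farghly, Y. He, K. Balasubramanian, and M. A. Erdogdu. Towards a complete analysis of Langevin Monte Carlo: beyond Poincaré inequality. arXiv:2303.03589, 2023.

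[15] L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

[16] Smooth and stable spurious critical points of the sliced-Wasserstein loss. arXiv:2612.44910.

[17] K. Chang and T. P. Sapsis. Extreme event aware (η-) learning. *Nature Communications*, 2026.

[18] H. Cherkaoui, H. Halconruy, and A. Ocello. Radial tail repair: post-training correction for diffusion and flow models. arXiv:2610.16851, 2026.

[19] A. Mielke and T. Roubíček. *Rate-Independent Systems: Theory and Application*. Springer, 2015.

## Appendix A: Proof of the pursuit lemma

Rescale so that $s=1$, and put $K=m^{d+1}$, so that $\eta=10^{-7}K^{-4}$. The distance $\rho$ can increase along a pursuit, because the chosen sample is only almost nearest. We use instead the envelope

$$\Phi(x)=\max_z\big\{\tfrac12\rho(z)^2-|z-x|^2\big\},\qquad 0\le\Phi\le\rho^2.$$

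The function $\frac12\rho(z)^2-|z|^2$ is $1$-strongly concave. So the maximizer $z=z(x)$ is unique and $2$-Lipschitz, and $g:=\nabla\Phi=2(z-x)$ is $6$-Lipschitz.

By the optimality condition and Carathéodory's theorem, there is a set $\mathcal Y$ of at most $d+1$ samples, all nearest to $z$, such that

$$g(x)\in\operatorname{conv}\{z-X:X\in\mathcal Y\}.\tag{A.1}$$

In particular $|g|\le\rho(z)\le\rho(x)+|g|/2$, so $|g(x)|\le2\rho(x)$.

**Step 1: descent away from critical points.** Let $0<\rho(x)\le1$, and let $e$ be a near direction at $x$, with associated point $y$. Choose a sample $X$ with $|X-y|\le\eta$, and let $e_X$ be the unit vector from $x$ toward $X$. Then

$$|x-X|\le\rho(x)+2\eta\le3,\qquad|e-e_X|\le2\eta/\rho(x).$$

By the definition of $z$,

$$\tfrac12|z-X|^2\ge\tfrac12\rho(z)^2\ge\tfrac12\rho(x)^2+|z-x|^2.$$

Expanding the left side around $x$ gives

$$(x-X)\cdot g\ge\tfrac14|g|^2-\big(|x-X|^2-\rho(x)^2\big)\ge\tfrac14|g|^2-4\eta|x-X|.$$

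Hence $g\cdot e\le-|g|^2/12+8\eta$. This also holds when $\rho(x)=0$, since then $g=0$.

A direction $\zeta$ of the pursuit therefore satisfies $g\cdot\zeta\le-|g|^2/12+10\eta$ and $|\zeta|\le2$. Since $g$ is $6$-Lipschitz,

$$\Phi(x+t\zeta)-\Phi(x)\le t\big(22\eta-|g(x)|^2/12\big)\qquad(0\le t\le\eta).\tag{A.2}$$

**Step 2: there are few critical points and values.** Fix $x_0$ with $r\le|x_0|\le2r$, and let $x\in B(x_0,1)$. Then $|z-x|\le1$ and $\rho(z)\le2$, so the set $\mathcal Y$ in (A.1) lies in $B(x_0,4)$. There are at most $K$ such sets.

The function $G_{\mathcal Y}(w)=\max_{X\in\mathcal Y}\frac12|w-X|^2$ is $1$-strongly convex. Let $o_{\mathcal Y}$ be its minimizer and $v_{\mathcal Y}$ its minimum. All points of $\mathcal Y$ are equidistant from $z$, so (A.1) says that $g\in\partial G_{\mathcal Y}(z)$. Strong convexity gives

$$|z-o_{\mathcal Y}|\le|g|,\qquad 0\le G_{\mathcal Y}(z)-v_{\mathcal Y}\le|g|^2/2.$$

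Since $\Phi(x)=G_{\mathcal Y}(z)-|g|^2/4$, we conclude that

$$|x-o_{\mathcal Y}|\le\tfrac32|g(x)|,\qquad|\Phi(x)-v_{\mathcal Y}|\le\tfrac14|g(x)|^2.\tag{A.3}$$

**Step 3: moving a unit distance lowers $\Phi$.** Suppose a pursuit from $x_0$ first leaves $B(x_0,1)$ at index $n$, with push at most $\eta$. We claim that

$$\Phi(x_n)\le\Phi(x_0)-\eta.\tag{A.4}$$

We first bound the possible increase of $\Phi$. By (A.2) and (A.3), the move $x_i\mapsto x_i+t_i\zeta_i$ can raise $\Phi$ only if $\Phi(x_i)$ is within $66\eta$ of some $v_{\mathcal Y}$, and then by at most $22\eta$. Let $J$ be the union of the intervals of radius $88\eta$ around the values $v_{\mathcal Y}$, and set $\theta(t)=\operatorname{Leb}([0,t]\setminus J)$.

These moves never raise $\theta\circ\Phi$. The pushes raise it by at most $4\eta$ in total, because $|g|\le4$ on $B(x_0,2)$. Since $0\le t-\theta(t)\le176K\eta$,

$$\Phi(x_j)\le\Phi(x_i)+180K\eta\qquad(0\le i\le j\le n).\tag{A.5}$$

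Next we find a stretch on which $\Phi$ drops. Divide $(0,1)$ into $K+1$ open intervals of length $w=1/(K+1)\ge1/(2K)$. One of them contains none of the numbers $|o_{\mathcal Y}-x_0|$. Let $I$ be its middle third. By (A.3), $|g(x)|\ge2w/9$ whenever $|x-x_0|\in I$. At such points the right side of (A.2) is at most $-tw^2/300$.

Each step has length at most $3\eta$. So there are indices $i<j$ such that $|x_l-x_0|\in I$ for $i\le l<j$, and $|x_j-x_i|\ge w/3-3\eta$. It follows that $\sum_{i\le l<j}t_l\ge w/7$, and hence

$$\Phi(x_j)\le\Phi(x_i)-w^3/2100+4\eta.$$

Applying (A.5) before and after this stretch gives

$$\Phi(x_n)-\Phi(x_0)\le364K\eta-\frac1{16800K^3}\le-\eta,$$

which proves (A.4).

**Step 4: crossing the annulus.** Consider a pursuit as in Lemma 3.3, with push $U$. We may assume $U<r/2$. Stop it on its first arrival in $\{|x|\ge2r\}$. Starting just after its last preceding visit to $\{|x|\le r\}$, cut it into consecutive pieces, each ending on first leaving the unit ball around its starting point.

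Let $n$ be the number of pieces completed before the arrival. Each piece has displacement at most $2$ plus its push. The same is true of the entering step and of the final remainder. Thus $r\le2n+4+U$, and so $n\ge r/5$.

Let $n'\le U/\eta$ be the number of completed pieces with push greater than $\eta$. All endpoints lie in the annulus, where $0\le\Phi\le1$. Each of these $n'$ pieces therefore raises $\Phi$ by at most $1$, and by (A.4) each of the others lowers it by at least $\eta$. Hence

$$-1\le-(n-n')\eta+n'.$$

Since $r\ge10/\eta$, this gives $2n'\ge n\eta-1\ge r\eta/10$. Therefore $U\ge\eta n'\ge\eta^2r/20$. ∎
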